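# Optimal Calibration of Conditional Predictive p-values for Goodness of Fit

Claude

*Autonomous unpublished manuscript*

**Summary.** A parametric family can be checked with any statistic by ranking its observed value in its predictive distribution given the maximum likelihood estimator. Robert and Rousseau (2003) showed that the resulting p-value is uniform under the null hypothesis up to an error of order $n^{-1/2}$. We prove that a vanishing correction makes this error smaller than every power of $n$, with no condition on the statistic. In a regular analytic model, for every statistic and every $\delta\in[0,1/2]$, we construct a p-value which differs from the original one by a factor in $[1-\delta,1+\delta]$ on every sample and which is uniform up to
$$Cn^{-1/2}\exp\{-c(n\delta^2)^{1/3}\}.$$
When the log-density has only $k$ derivatives, the error is $O(n^{-(k-2)/2})$ with $\delta$ of order $n^{-1/2}(\log n)^{3/2}$. We also prove that, in every curved analytic model with a nonsingular score distribution, the first bound is optimal for small $\delta$, up to the values of $c$ and $C$. In particular, the order $n^{-1/2}$ cannot be improved for the uncorrected p-value.

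*AMS classification.* Primary 62F03. Secondary 62E20, 62F15.

*Keywords:* asymptotic sufficiency, conditional predictive p-value, goodness of fit, signed mixture, similar test, statistical curvature

## 1. Introduction

A goodness of fit test for a family $\mathcal F=\{f_\theta,\ \theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, requires a statistic $H$ of the iid sample $x=(x_1,\dots,x_n)$ and a reference distribution for this statistic. The second requirement is the harder one, since $\theta$ is unknown and the most attractive statistics are often intractable. An example is the statistic of Robert and Rousseau (2003) *[hereafter RR]*, the posterior expectation of the Hellinger distance to $\mathcal F$ under a prior built on Beta mixtures. It is therefore useful to have calibration results that make no assumption on $H$.

Let $\pi_0$ be a prior density on $\Theta$, let $M=\int P_\theta^n\pi_0(\theta)d\theta$, and let $\hat\theta$ be the maximum likelihood estimator. RR use the conditional predictive p-value of Bayarri and Berger (2000), with $\hat\theta$ as the conditioning statistic:
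$$p=M\big[H(Y)>H(x)\mid\hat\theta(Y)=\hat\theta(x)\big]+V\,M\big[H(Y)=H(x)\mid\hat\theta(Y)=\hat\theta(x)\big].\tag{1}$$
Here $V$ is an independent uniform variable, which only serves to break ties. Under $M$, the variable $p$ is uniform and independent of $\hat\theta$. We measure the frequentist accuracy of a p-value $p^*$ by
$$\mathcal E_n(p^*)=\sup_{\theta\in\Theta_0}\ \sup_{0\le\alpha\le1}\big|P_\theta^n[p^*\le\alpha]-\alpha\big|,\tag{2}$$
where $\Theta_0$ is any fixed compact subset of the interior of $\Theta$. This criterion is two-sided, so it cannot be reduced by simply making the test conservative. Theorem 4 of RR states that, for any $H$ and logarithmic factors aside, $p$ is within $n^{-1/2}$ of the conditional p-value computed under the true parameter. Its null distribution is therefore uniform to the same order.

Other work has taken two directions. The first restricts the statistic. Robins *et al.* (2000) treat asymptotically normal statistics, and Fraser and Rousseau (2008) obtain third order results for regular statistics, connecting (1) with ancillary and repeated bootstrap p-values. The second direction keeps $H$ arbitrary and modifies the conditioning. Barber and Janson (2022) condition on a randomly perturbed estimator and derive finite sample bounds from its approximate sufficiency. Bhaduri *et al.* (2025) condition on posterior draws, and their bound decreases as the conditioning approaches the minimal sufficient statistic. One can also reach any polynomial order by conditioning on $\hat\theta$ and enough derivatives of the log-likelihood, which are sufficient to higher order (Michel, 1978; Suzuki, 1978). However, finer conditioning produces a different test. For instance, a statistic that compares observed and expected information loses all its power once the observed information is held fixed.

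We show that high accuracy requires neither a regular statistic nor finer conditioning. We keep (1) and change its value by a relative amount of at most $\delta$, so that power is preserved under every alternative when $\delta$ is small. For curved analytic models, Theorems 2 and 3 below give
$$c\,n^{-1/2}e^{-C(n\delta^2)^{1/3}}\ \le\ \sup_H\ \inf_{|p^*-p|\le\delta p}\mathcal E_n(p^*)\ \le\ C\,n^{-1/2}e^{-c(n\delta^2)^{1/3}},\qquad 0\le\delta\le\delta_0.\tag{3}$$
The rate of RR is the endpoint $\delta=0$.

Our correction lets the critical value depend on $\hat\theta$. This idea goes back at least to Welch (1947), and related constructions are the prepivoting of Beran (1988) and the critical value functions of Moreira and Mourão (2016). The contribution here is a construction whose error and size are controlled for all statistics at once, together with the lower bound.

Section 2 contains the approximation result on which the construction rests. In Section 3 we give the conditions on the model, the calibration theorem and its converse. The longer proofs are in the appendices. Throughout, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$, $H$ or $\delta$.

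## 2. Approximation via signed mixtures of normal densities

On the scale $n^{-1/2}$, the likelihood is a normal curve centred at $\hat\theta$, multiplied by a factor close to one. This factor depends on the whole sample, and it is the reason why $p$ is not exactly uniform. We will replace its effect by a signed combination of normal curves centred at neighbouring points. For this to give a small correction, the total weight of the combination must stay bounded as the accuracy increases.

Let $\mathcal H_R$ be the real Banach space of bounded holomorphic functions on $\{v\in\mathbb C^d:|v|<R\}$ that are real at real points, with the supremum norm. Fix $0<\lambda_0\le\lambda_1$.

**Theorem 1.** *There are constants $a,c,C>0$, depending only on $d,\lambda_0,\lambda_1$, with the following property. For $R\ge1$ and $\tau=a/R$, there exist numbers $\bar b_j\ge0$, $j\in\mathbb Z^d$, such that $\sum_j\bar b_j\le C$ and $\bar b_j=0$ when $\tau|j|>CR$. For every symmetric matrix $J$ with spectrum in $[\lambda_0,\lambda_1]$, there exist linear forms $b_j$ on $\mathcal H_R$ with $|b_j(h)|\le\bar b_j\|h\|$ such that, writing $G(v)=\exp(-v^TJv/2)$,*
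$$\Big|h(v)G(v)\mathbb I_{|v|<R}-\sum_jb_j(h)G(v-\tau j)\Big|\le C\|h\|e^{-cR^2-c|v|^2},\qquad v\in\mathbb R^d.\tag{4}$$

The proof expands $h$ in powers of hyperbolic sines. Each such power is a signed average of exponentials along a simple random walk, and multiplying $G$ by an exponential translates it.

*Proof.* Put $R_1=\lambda_0R/\sqrt d$, $\tau=\pi/R_1$ and $N=1/(2\lambda_1\tau^2)$, so that $N$ is proportional to $R^2$. The function $w\mapsto h(J^{-1}w)$ is holomorphic on the polydisc of radius $R_1$. Its Taylor coefficient of multi-index $\nu$ is thus bounded by $\|h\|R_1^{-|\nu|}$, where $|\nu|=\sum\nu_i$.

Substitute $w_i=\tau^{-1}\operatorname{arsinh}y_i$. The Taylor coefficients of $\operatorname{arsinh}$ are, up to sign, those of $\arcsin$, which are nonnegative and add up to $\pi/2$. Hence, for real $w$ with $\max_i|\sinh(\tau w_i)|\le1$,
$$h(J^{-1}w)=\sum_\nu c_\nu(h)\prod_i\sinh^{\nu_i}(\tau w_i),\qquad|c_\nu(h)|\le\bar c_\nu\|h\|,$$
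where the $c_\nu$ are linear and
$$\sum_\nu\bar c_\nu y^\nu=\prod_i(1-\pi^{-1}\arcsin y_i)^{-1},\qquad\sum_\nu\bar c_\nu=2^d.$$

Let $\tilde h(w)$ be the sum of the terms with $|\nu|\le N$. Let $\Xi_\nu$ be a random vector with independent coordinates, the $i$-th being a sum of $\nu_i$ independent symmetric signs. Expanding the hyperbolic sines gives
$$\tilde h(w)=\sum_j\mu_j(h)e^{\tau j\cdot w},\qquad|\mu_j(h)|\le\|h\|\bar\mu_j,\qquad\bar\mu_j=\sum_{|\nu|\le N}\bar c_\nu\Pr[\Xi_\nu=j].$$
Define $b_j(h)=\mu_j(h)e^{\tau^2j^TJj/2}$ and $\bar b_j=\bar\mu_je^{\lambda_1\tau^2|j|^2/2}$. Then
$$\sum_jb_j(h)G(v-\tau j)=G(v)\tilde h(Jv),$$
and $\bar b_j=0$ unless $\tau|j|\le\tau N\le CR$. For $|\nu|\le N$ we have
$$Ee^{t\cdot\Xi_\nu}\le e^{N|t|^2/2}.\tag{5}$$
Averaging (5) over $t\sim\mathcal N(0,\lambda_1\tau^2I_d)$ gives $E\exp(\lambda_1\tau^2|\Xi_\nu|^2/2)\le2^{d/2}$, so that $\sum\bar b_j\le2^{3d/2}$.

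If $\tau\lambda_1|v|\le1/3$, then $|v|<R$ and $|\sinh(\tau(Jv)_i)|\le e^{-1}$ for all $i$. Therefore $|h(v)-\tilde h(Jv)|\le2^de^{-N}\|h\|$, which gives (4). Otherwise $|v|\ge cR$. By (5), $|\tilde h(Jv)|\le2^d\|h\|\exp(v^TJv/4)$, so both terms on the left of (4) are bounded by $2^d\|h\|\exp(-\lambda_0|v|^2/4)$. This gives (4) again. □

## 3. Calibration in a general model

### 3.1. Conditions on the model

Write $l_\theta=\log f_\theta$, $P_\theta g=\int g\,dP_\theta$ and $K(\theta,t)=P_\theta(l_\theta-l_t)$. The estimator $\hat\theta$ is any measurable maximiser of the likelihood over $\Theta$. We use the following assumptions.

**H1** The $f_\theta$ are positive densities with respect to a common $\sigma$-finite measure on a standard Borel space. The set $\Theta$ is compact and convex with nonempty interior, and $\pi_0$ is bounded above and away from zero on $\Theta$.

**H2** $K(\theta,t)\ge c|t-\theta|^2$ for all $\theta,t\in\Theta$.

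**H3($k$)** For every observation, $\theta\mapsto l_\theta$ is of class $C^k$ near $\Theta$, where $k\ge3$. Its derivatives of orders $1,\dots,k$ are bounded on $\Theta$ by a function $B$ of the observation such that $\sup_\theta P_\theta B^b<\infty$ for all $b>0$.

**H4** For every observation, $\theta\mapsto l_\theta$ extends holomorphically to a fixed complex neighbourhood of $\Theta$. Its gradient is bounded there by a function $B$ such that $\sup_\theta P_\theta e^{bB}<\infty$ for some $b>0$.

For a smooth model on a compact set, **H2** follows from identifiability and a nonsingular Fisher information. Conditions **H3($k$)** and **H4** are alternatives. They ask for more moments, and in general more derivatives, than RR do. On the other hand, $\hat\theta$ need not have a density or an Edgeworth expansion, and the data may be discrete. Condition **H4** holds for Cauchy and Student location models. It also holds for curved exponential families whose natural parameter is analytic in $\theta$ and stays in the interior of the natural parameter space.

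### 3.2. The corrected test

We call $p^*$ a *$\delta$-correction* of $p$ if $p^*=\Psi_{\hat\theta}(p)$, where each $\Psi_s$ is an increasing bijection of $[0,1]$ with all difference quotients in $[1-\delta,1+\delta]$. Such a correction preserves the ranking of samples with the same $\hat\theta$, and on every sample it satisfies
$$|p^*-p|\le\delta\min(p,1-p).\tag{6}$$
The maps $\Psi_s$ may depend on $H$, $n$, the model and the prior, but not on the true parameter. Let $p_\theta$ denote the exact conditional p-value, obtained by replacing $M$ with $P_\theta^n$ in (1).

**Theorem 2.** *Assume* **H1** *and* **H2**. *In each of the following cases there are constants $c,C,n_0$ such that the statement holds for all $n\ge n_0$ and all measurable real statistics $H$.*

*(i) Under* **H4**, *for every $\delta\in[0,1/2]$ there is a $\delta$-correction $p^*$ such that*
$$\mathcal E_n(p^*)\le Cn^{-1/2}\exp\{-c(n\delta^2)^{1/3}\}.\tag{7}$$

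*(ii) Under* **H3($k$)**, *for $\delta=Cn^{-1/2}(\log n)^{3/2}$ there is a $\delta$-correction $p^*$ such that*
$$\mathcal E_n(p^*)\le Cn^{-(k-2)/2}.$$

*In both cases, $\sup_{\theta\in\Theta_0}E_\theta|p^*-p_\theta|\le C(\delta+n^{-1/2})$.*

With $\delta=n^{-1/2}(\log n)^2$ in (i), the corrected p-value is as close to $p_\theta$ as in the theorem of RR, while its calibration error is smaller than every power of $n$. With $\delta=1/\log n$, the error is at most $\exp(-n^{1/3-o(1)})$. In (ii), five derivatives give third order accuracy for every statistic, and each further derivative gains a factor $n^{-1/2}$.

The behaviour under alternatives follows from (6). For any distribution $P$ of the sample and any level $\alpha$,
$$P\big[p\le\alpha/(1+\delta)\big]\le P[p^*\le\alpha]\le P\big[p\le\alpha/(1-\delta)\big].\tag{8}$$
In particular, $p^*$ tends to zero in probability under exactly the same sequences of alternatives as $p$, and at the same rate. This applies to the Beta mixture statistic of RR as to any other.

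The proof of Theorem 2 is in Appendix B. We divide the range of $\hat\theta$ into small cells. Theorem 1 shows that the error in the level of a conditional test, viewed as a function of $\theta$, is almost a linear combination of the probabilities of these cells, with small coefficients. We subtract these coefficients from the thresholds used in the cells. This alters the test, and hence the coefficients, but the resulting finite system of equations is a contraction. We treat the predictive probabilities as known and do not study the cost of approximating them by simulation.

### 3.3. Optimality

No lower bound can hold when $\hat\theta$ is sufficient. We therefore add the following condition.

**H5** For all $\theta$ in a subset of positive Lebesgue measure of the interior of $\Theta_0$:

(a) $\nabla^2l_\theta(X)$ is not almost surely an affine function of $\nabla l_\theta(X)$;

(b) some convolution power of the $P_\theta$-distribution of $\nabla l_\theta(X)$ has a nonzero absolutely continuous part.

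Part (a) says that the statistical curvature of Efron (1975) does not vanish. Part (b) excludes discrete models, in which the exact value of $\hat\theta$ may determine the whole likelihood. Both parts hold in the Cauchy location model: the score has a density and is odd in $x-\theta$, whereas its derivative is even and not constant.

**Theorem 3.** *Assume* **H1**, **H2**, **H4** *and* **H5**. *There are constants $c,C,\delta_0,n_0>0$ with the following property. For all $n\ge n_0$ and $\delta\in[0,\delta_0]$, there is a statistic $H$ such that every possibly randomised p-value $p^*$ with $|p^*-p|\le\delta p$ satisfies*
$$\mathcal E_n(p^*)\ge cn^{-1/2}\exp\{-C(n\delta^2)^{1/3}\}.$$

Together with Theorem 2, this proves (3). The competing p-values in Theorem 3 may use the data in any way, so nothing is lost in order by restricting attention to $\delta$-corrections. For $\delta=0$, the worst case error of (1) is of exact order $n^{-1/2}$ for every prior satisfying **H1**. The unfavourable statistic depends on $n$ and $\delta$, and a given statistic may be better calibrated.

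The proof is in Appendix C. The statistic is the real or imaginary part of a likelihood ratio at a complex parameter value. At that value the error in the level is too large to be cancelled by a relative change of size $\delta$, and analyticity transfers the lower bound to real parameters.

## A. Preliminary estimates

We assume **H1**, **H2** and either **H3($k$)** or **H4**, and we take $n$ large. Fix a compact neighbourhood $\Theta_1$ of $\Theta_0$ in the interior of $\Theta$. Under **H3($k$)**, let $U=\Theta$. Under **H4**, let $U$ be the convex set of points of $\mathbb C^d$ within a small fixed distance of $\Theta$. By Cauchy's inequalities, we may then multiply $B$ by a constant so that it bounds the derivatives of orders one to three on $U$.

Since $|\nabla f_\theta|\le Bf_\theta$ on $\Theta$,
$$|P_\theta g-P_tg|\le C|\theta-t|\qquad\text{whenever }|g|\le B.\tag{9}$$
The moment conditions allow differentiation under the integral. At interior points the score is therefore centred, with covariance $I(\theta)=-P_\theta\nabla^2l_\theta$. This matrix is Lipschitz in $\theta$, and by **H2** its spectrum lies in a fixed interval $[\lambda_0,\lambda_1]$ with $\lambda_0>0$.

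Let $\mathbb P_n$ be the empirical measure. Put $\bar B=1+\sup_\theta P_\theta B$ and
$$\xi_\theta=\sqrt n\,\sup_{t\in U}\max_{i=1,2}\big|(\mathbb P_n-P_\theta)\nabla^il_t\big|,\qquad\xi=\xi_{\hat\theta}.$$
Note that $\xi$ is a function of the data alone.

**Lemma 1.** *For all $\theta\in\Theta$, $\xi+\sqrt n|\hat\theta-\theta|\le C\xi_\theta$. Under* **H4**,
$$P_\theta^n[\xi_\theta>y]\le Ce^{-cy^2},\qquad0\le y\le\sqrt n.$$
*Under* **H3($k$)**, *for every $b>0$ there is $C_b$ such that*
$$P_\theta^n\big[\xi_\theta>C_b\sqrt{\log n}\ \text{ or }\ \mathbb P_nB>\bar B\big]\le C_bn^{-b}.$$

*Proof.* We have $0\le\mathbb P_n(l_{\hat\theta}-l_\theta)\le-c|\hat\theta-\theta|^2+\xi_\theta|\hat\theta-\theta|/\sqrt n$. Moreover $|\xi-\xi_\theta|\le C\sqrt n|\hat\theta-\theta|$ by (9). This proves the first claim.

Under **H4**, Cauchy's formula bounds $\xi_\theta$ by a constant times the average of $|\sqrt n(\mathbb P_n-P_\theta)\nabla l_t|$ over a slightly larger complex set. By Bernstein's bound, each real coordinate of this vector has a moment generating function at most $e^{Cs^2}$ for $|s|\le c\sqrt n$. Jensen's inequality gives $E_\theta e^{s\xi_\theta}\le2e^{Cs^2}$ for $0\le s\le c\sqrt n$, and the tail bound follows.

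Under **H3($k$)**, we have $\mathbb P_nB\le\bar B$ and $\max_iB(x_i)\le n^{1/4}$ outside an event of probability $O(n^{-b})$, for every $b$. Truncation at $B\le n^{1/4}$ also changes the means by $O(n^{-b})$ for every $b$. Apply Bernstein's inequality to the truncated variables at the $O(n^{d/2})$ points of an $n^{-1/2}$-net of $\Theta$. Passing from the net to $\Theta$ adds at most $C(\mathbb P_nB+P_\theta B)$ to the supremum. □

These bounds are uniform in $\theta$, so the resulting tail bounds for $\xi$ and $\mathbb P_nB$ also hold under $M$.

From now on we use the coordinates $u=\sqrt n\,\theta$ and $S=\sqrt n\,\hat\theta$. Let $m$ be the density of $M$, and define
$$r_u(x)=\frac{\exp(n\mathbb P_nl_{u/\sqrt n})}{m(x)},\qquad J_s=I(s/\sqrt n),\qquad G_s(u)=e^{-(u-s)^TJ_s(u-s)/2},$$
$$K_s(u)=nK(s/\sqrt n,u/\sqrt n),\qquad\kappa(s)^{-1}=\int_\Theta e^{-K_s(\sqrt nt)}\pi_0(t)\,dt.$$
For real $u$, $r_u=dP_\theta^n/dM$. Under **H4**, these formulas also make sense for complex $u\in\sqrt nU$; transposition never involves conjugation.

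**Lemma 2.** *Suppose that $\hat\theta\in\Theta_1$ and $\xi\le n^{1/4}$. Then $cn^{d/2}\le\kappa(S)\le Cn^{d/2}$ and, for $u\in\sqrt nU$,*
$$r_u(x)=\kappa(S)\exp\{-K_S(u)+Q_x(u)\},\tag{10}$$
*where $|Q_x(S)|\le C\xi/\sqrt n$, $\nabla Q_x(S)=0$ and $\nabla^2Q_x(u)=(\mathbb P_n-P_{\hat\theta})\nabla^2l_{u/\sqrt n}$. Consequently,*
$$r_u(x)=\kappa(S)G_S(u)e^{\Delta_x(u)},\qquad|\Delta_x(u)|\le Cn^{-1/2}(1+\xi+|u-S|)^3.\tag{11}$$

*Proof.* For real $u$ we have $c|u-S|^2\le K_S(u)\le C|u-S|^2$, which gives the bounds on $\kappa$. Let $Q^0(u)=n(\mathbb P_n-P_{\hat\theta})(l_{u/\sqrt n}-l_{\hat\theta})$. This function and its gradient vanish at $S$, so $|Q^0(u)|\le\xi|u-S|^2/(2\sqrt n)$. Now
$$m(x)e^{-n\mathbb P_nl_{\hat\theta}}=\int_\Theta e^{-K_S(\sqrt nt)+Q^0(\sqrt nt)}\pi_0(t)\,dt.$$
Using $|e^y-1|\le|y|e^{|y|}$, we see that this integral equals $\kappa(S)^{-1}\{1+O(\xi/\sqrt n)\}$. This proves (10), with $Q_x-Q^0$ a constant of order $\xi/\sqrt n$. Finally, $K_S(u)=(u-S)^TJ_S(u-S)/2+O(|u-S|^3/\sqrt n)$ by Taylor's formula, which gives (11). □

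**Lemma 3.** *If a cube $\mathcal C$ of side $\rho\in[n^{-1/5},1]$ meets $\sqrt n\Theta_1$, then*
$$c\rho^dn^{-d/2}\le M[S\in\mathcal C]\le C\rho^dn^{-d/2}.$$

*Proof.* By packing and covering, it suffices to treat cubes of side $\rho_0=n^{-1/4}$ whose centre $z$ is within a bounded distance of $\sqrt n\Theta_1$. Events of probability $O(n^{-d})$ are negligible. By Lemma 1, we may therefore restrict the integral defining $M$ to $|u-z|\le C\sqrt{\log n}$. For such $u$, outside a negligible event, the likelihood equation gives
$$S=u+W+O(n^{-1/2}\log n),\qquad W=I(\theta)^{-1}\sqrt n\,\mathbb P_n\nabla l_\theta.$$
The event $S\in\mathcal C$ then lies between $\{|u+W-z|\le\rho_0/4\}$ and $\{|u+W-z|\le d\rho_0\}$.

Take a real Schwartz function $\phi$ with compactly supported Fourier transform and $|\phi|\le\phi(0)=1$. For a large constant $L$, the functions $\phi_-(v)=(1-16|v|^2)\phi(Lv)^2$ and $\phi_+(v)=2\phi(v/L)^2$ have positive integrals and compactly supported Fourier transforms. They satisfy $\phi_-\le\mathbb I_{|v|\le1/4}$ and $\phi_+\ge\mathbb I_{|v|\le d}$.

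The vector $W$ is a normalised sum of iid centred vectors with bounded third moments and uniformly nonsingular covariance. Hence (Bhattacharya and Ranga Rao, 1976, Section 8)
$$\big|E_\theta e^{it\cdot W}-e^{-t^TI(\theta)^{-1}t/2}\big|\le Cn^{-1/2}|t|^3e^{-c|t|^2},\qquad|t|\le c\sqrt n.$$
If $\varphi_\theta$ is the $\mathcal N(0,I(\theta)^{-1})$ density, Fourier inversion gives
$$E_\theta\,\phi_\pm\Big(\frac{u+W-z}{\rho_0}\Big)=\rho_0^d\Big\{\varphi_\theta(z-u)\int\phi_\pm+O(\rho_0)\Big\}.$$
We integrate over $|u-z|\le C\sqrt{\log n}$, where the prior density of $u$ is of exact order $n^{-d/2}$. Since $\rho_0(\log n)^{d/2}\to0$, the result follows. □

Summing over unit cubes, we obtain for every fixed $c>0$, uniformly in $u\in\mathbb R^d$,
$$n^{d/2}E_M\big[e^{-c|S-u|^2}\mathbb I_{\hat\theta\in\Theta_1}\big]\le C.\tag{12}$$

## B. Proof of Theorem 2

Let $R\ge1$ and $\eta=R^3/\sqrt n\le\eta_0$, where $\eta_0\le1$ is a small constant. Take $\tau$ from Theorem 1 and put $\rho=\tau/q$, where $q$ is a large fixed integer; in particular $\rho\sqrt d\le1$. Let $\mathcal Z$ be the finite set of $z\in\rho\mathbb Z^d$ such that the cube $\mathcal C_z=z+[-\rho/2,\rho/2)^d$ is contained in $\sqrt n\Theta_1$. Write
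$$A_z=\{S\in\mathcal C_z\},\qquad D_z=\{u\in\mathbb C^d:|u-z|<R\},$$
and let $\mathcal H^z$ be the space $\mathcal H_R$ translated to $D_z$. Estimates at real $u$ below are uniform over $u=\sqrt n\theta$, $\theta\in\Theta_0$.

Suppose that for each $x\in A_z$ we are given $h_x\in\mathcal H^z$, measurable in $x$, with $\|h_x\|\le C\eta$. These functions will be chosen in Steps 3 and 4. Define
$$\tilde r_u(x)=\sum_z\mathbb I_{A_z}\,\kappa(S)G_S(u)\{1+h_x(u)\mathbb I_{D_z}(u)\},\qquad\beta=\sup_{u\in\sqrt n\Theta_0}E_M|r_u-\tilde r_u|.\tag{13}$$

**1. Reduction to the probabilities of the cells.** We construct a linear map $\mathcal R$ from bounded functions $\psi$ of $(x,V)$ to $\mathbb R^{\mathcal Z}$ such that
$$\|\mathcal R\psi\|_\infty\le C\eta\max_zE_M\big[|\psi|\,\big|\,A_z\big],\tag{14}$$
and such that, whenever $|\psi|\le1$ and $E_M[\psi\mid S]=0$,
$$\Big|E_\theta\psi-\sum_z(\mathcal R\psi)_zP_\theta^n[A_z]\Big|\le C(\beta+\eta e^{-cR^2}).\tag{15}$$

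By Lemmas 2 and 3, $w_z=\int_{A_z}\kappa(S)dM$ lies between $c\rho^d$ and $C\rho^d$. For $s\in\mathcal C_z$ and $u\in D_z$, the exponents of $G_s(u)$ and $G_z(u)$ differ by at most $C(R\rho+R^2\rho/\sqrt n)\le C/q$. Hence the equation
$$\int_{A_z}\kappa(S)G_S(u)\{1+h_x(u)\}\,dM=w_zG_z(u)\{1+\epsilon_z(u)\}$$
defines $\epsilon_z\in\mathcal H^z$ with $\|\epsilon_z\|\le C(q^{-1}+\eta)$, where $C$ does not depend on $q$. For real $u\notin D_z$, we have $\int_{A_z}\tilde r_udM\le C\rho^de^{-c|u-z|^2}$. Therefore
$$\sum_z\Big|P_\theta^n[A_z]-w_z\{1+\epsilon_z(u)\}G_z(u)\mathbb I_{D_z}(u)\Big|\le\beta+Ce^{-cR^2}.\tag{16}$$
Similarly, if $z,z'\in\mathcal Z$ and $|z-z'|\le CR$, then $|J_z-J_{z'}|\le CR/\sqrt n$. On $D_{z'}$ we can thus write
$$e^{-(u-z')^TJ_z(u-z')/2}=G_{z'}(u)\{1+\epsilon_{zz'}(u)\},\qquad\|\epsilon_{zz'}\|\le C\eta.\tag{17}$$

Equip $\prod_z\mathcal H^z$ with the maximum norm. For $\mathbf h=(h^z)$ in this space, put
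$$\Sigma\mathbf h(u)=\sum_zh^z(u)G_z(u)\mathbb I_{D_z}(u).$$
Let $b_j^z$ be the linear forms of Theorem 1 for $J=J_z$, translated to $D_z$. For $z'\in\mathcal Z$, define
$$(\mathcal V\mathbf h)_{z'}=\sum_{z+\tau j=z'}b_j^z(h^z),\qquad(\mathcal W\mathbf h)^{z'}=\sum_{z+\tau j=z'}b_j^z(h^z)\,(\epsilon_{zz'}-\epsilon_{z'}),$$
where the sums run over $z\in\mathcal Z$ and $j\in\mathbb Z^d$ with $\bar b_j>0$. Each $j$ occurs at most once in each sum. Since $\sum\bar b_j\le C$, we get $\|\mathcal V\|\le C$ and $\|\mathcal W\|\le C(q^{-1}+\eta)$. We fix $q$ and $\eta_0$ so that $\|\mathcal W\|\le1/2$.

Apply (4) to every term of $\Sigma\mathbf h(u)$. The errors add up to at most $C\rho^{-d}e^{-cR^2}\|\mathbf h\|$. The translates are centred at points $z'\in\rho\mathbb Z^d$, with total absolute weight at most $C\|\mathbf h\|$ at each point. Discarding those with $|u-z'|\ge R$ thus causes an error of the same form. All remaining centres belong to $\mathcal Z$, because $u\in\sqrt n\Theta_0$ and $R\le n^{1/6}$. By (17),
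$$\Sigma(\mathbf h-\mathcal W\mathbf h)(u)=\sum_z(\mathcal V\mathbf h)_z\{1+\epsilon_z(u)\}G_z(u)\mathbb I_{D_z}(u)+O\big(\rho^{-d}e^{-cR^2}\|\mathbf h\|\big).$$
Replace $\mathbf h$ with $(\mathrm{Id}-\mathcal W)^{-1}\mathbf h$, and set $a_z(\mathbf h)=w_z^{-1}(\mathcal V(\mathrm{Id}-\mathcal W)^{-1}\mathbf h)_z$. Then $|a_z(\mathbf h)|\le C\rho^{-d}\|\mathbf h\|$, and (16) gives
$$\Big|\Sigma\mathbf h(u)-\sum_za_z(\mathbf h)P_\theta^n[A_z]\Big|\le C\rho^{-d}\|\mathbf h\|(\beta+e^{-cR^2}).\tag{18}$$

Given $\psi$, define $\mathbf h_\psi$ by
$$h_\psi^z(u)=G_z(u)^{-1}\int_{A_z}\psi\,\kappa(S)G_S(u)h_x(u)\,dM,$$
and put $(\mathcal R\psi)_z=a_z(\mathbf h_\psi)$. We have $\|h_\psi^z\|\le C\eta\rho^dE_M[|\psi|\mid A_z]$, which proves (14). If $E_M[\psi\mid S]=0$, the part of $\tilde r_u$ that depends only on $S$ does not contribute to $E_M[\psi\tilde r_u]$. Hence $E_M[\psi\tilde r_u]=\Sigma\mathbf h_\psi(u)$, and (15) follows from (13) and (18).

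**2. Construction of the thresholds.** For $t\in\mathbb R^{\mathcal Z}$, let $\bar t_z$ be the projection of $t_z$ on $[0,1]$, and put
$$\psi_t=\sum_z\mathbb I_{A_z}(\mathbb I_{p\le\bar t_z}-\bar t_z).$$
Since $p$ is uniform given $S$ under $M$, we have $E_M[\psi_t\mid S]=0$ and $E_M[|\psi_t-\psi_{t'}|\mid A_z]\le2|t_z-t_z'|$. By (14), the map $t\mapsto\mathcal R\psi_t$ is $\varepsilon$-Lipschitz for the maximum norm, with $\varepsilon=C_1\eta$. We enlarge $C_1$ so that $\varepsilon\le1/4$ implies $\eta\le\eta_0$, and we assume $\varepsilon\le1/4$.

For each $\alpha\in[0,1]$, the contraction principle gives a unique solution $t(\alpha)$ of
$$t_z+(\mathcal R\psi_t)_z=\alpha,\qquad z\in\mathcal Z.\tag{19}$$
By uniqueness, $t_z(0)=0$ and $t_z(1)=1$. Subtracting two instances of (19) gives $\|t(\alpha)-t(\alpha')\|_\infty\le|\alpha-\alpha'|/(1-\varepsilon)$, and then
$$|t_z(\alpha)-t_z(\alpha')-(\alpha-\alpha')|\le\frac{\varepsilon}{1-\varepsilon}|\alpha-\alpha'|.$$
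Each $t_z$ is thus an increasing bijection of $[0,1]$, and its inverse has difference quotients in $[1-2\varepsilon,1+2\varepsilon]$. Define
$$p^*=t_z^{-1}(p)\ \text{ on }A_z,\qquad p^*=p\ \text{ outside }\textstyle\bigcup_zA_z.$$
This is a $2\varepsilon$-correction. By (13), the complement of $\bigcup A_z$ has $P_\theta^n$-probability at most $\beta$. Hence, by (15) and (19),
$$P_\theta^n[p^*\le\alpha]=E_\theta\psi_{t(\alpha)}+\sum_zt_z(\alpha)P_\theta^n[A_z]+O(\beta)=\alpha+O(\beta+\eta e^{-cR^2}).\tag{20}$$

**3. The analytic case.** Suppose first that $\delta\sqrt n\ge2C_1$. Take $R^3=\delta\sqrt n/(2C_1)$, so that $2\varepsilon=\delta$. Set $h_x=e^{\Delta_x}-1$ if $\xi\le R$, and $h_x=0$ otherwise. Then $\|h_x\|\le C\eta$ by (11).

Let $Y=1+\xi+|S-u|$. If $Y\le n^{1/6}$, then $S$ belongs to one of the cells, and $\tilde r_u$ equals either $r_u$ or $r_ue^{-\Delta_x(u)}$. It equals $r_u$ if $Y\le R$. By (11) and Lemma 1,
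$$E_M\big[|r_u-\tilde r_u|\mathbb I_{Y\le n^{1/6}}\big]\le Cn^{-1/2}E_\theta\big[Y^3\mathbb I_{R<Y\le n^{1/6}}\big]\le Cn^{-1/2}e^{-cR^2}.$$
On $\{Y>n^{1/6}\}$, the integral of $r_u$ is at most $Ce^{-cn^{1/3}}$. The integral of $|\tilde r_u|$ is at most $Cn^{d/2}e^{-cn^{1/3}}$, by the bound $|\tilde r_u|\le Cn^{d/2}e^{-c|S-u|^2}$ and the tail bound for $\xi$ under $M$. Since $R\le n^{1/6}$, we conclude that $\beta\le Cn^{-1/2}e^{-cR^2}$. Then (20) gives (7), the factor $R^3$ in $\eta$ being absorbed by a decrease of $c$.

If $\delta\sqrt n<2C_1$, take $R=1$ and $h_x=0$ for all $x$. Then $\mathcal R=0$ and $p^*=p$. The same computation, without the restriction $Y>R$, gives $\beta\le Cn^{-1/2}$. This proves (7) in the remaining range.

**4. The case of $k$ derivatives.** Take $R=L\sqrt{\log n}$ with $L$ a large constant, so that $2\varepsilon\le Cn^{-1/2}(\log n)^{3/2}$. If $\xi\le R$ and $\mathbb P_nB\le\bar B$, let $\Delta_x^\circ$ be the Taylor polynomial of degree $k-1$ of $\Delta_x$ at $S$, and set $h_x=e^{\Delta_x^\circ}-1$. Otherwise set $h_x=0$.

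By Lemma 2, the constant and quadratic coefficients of $\Delta_x^\circ$ are $O(R/\sqrt n)$, and the linear ones vanish. The derivatives of $\Delta_x$ of order $i$, $3\le i\le k$, are those of $n\mathbb P_nl_{u/\sqrt n}$, so they are $O(n^{1-i/2})$. Hence $\|h_x\|\le C\eta$.

On the event $\{\xi\le R,\ \mathbb P_nB\le\bar B,\ |S-u|\le R-1\}$, Taylor's formula gives
$$|r_u-\tilde r_u|\le Cn^{1-k/2}|S-u|^k\kappa(S)G_S(u).$$
By (12), this integrates to $O(n^{1-k/2})$. On the complementary event, Lemma 1 and the bound $|\tilde r_u|\le Cn^{d/2}e^{-c|S-u|^2}$ show that $r_u$ and $|\tilde r_u|$ both integrate to $O(n^{-k})$ when $L$ is large. Thus $\beta\le Cn^{1-k/2}$. Taking $L$ large enough that also $e^{-cR^2}\le n^{-k}$, we obtain (ii) from (20).

**5. Comparison with $p_\theta$.** The difference $|p-p_\theta|$ is at most the total variation distance between $M[\,\cdot\mid S]$ and $P_\theta^n[\,\cdot\mid S]$. The $P_\theta^n$-expectation of this distance equals $\frac12E_M|r_u-E_M[r_u\mid S]|$, which is at most $E_M|r_u-\gamma|$ for any function $\gamma$ of $S$. Take $\gamma=\kappa(S)G_S(u)\sum_z\mathbb I_{A_z}$. By (12) and (13), $E_\theta|p-p_\theta|\le\beta+C\eta\le C(\delta+n^{-1/2})$. Together with (6), this completes the proof. □

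## C. Proof of Theorem 3

If a distribution has a nonzero absolutely continuous part, its convolution square dominates a positive multiple of Lebesgue measure on some ball. Fix an integer $m_0$, a rational ball and a rational $c_0>0$. The set of $\theta\in\Theta_0$ for which the $m_0$-th convolution power of the score distribution dominates $c_0$ times Lebesgue measure on that ball is closed, by weak continuity. These countably many sets cover the set in **H5**, so one of them, $T$, meets it in positive measure.

Choose a Lebesgue density point $\theta_0$ of $T$ in this intersection. By **H5**(a) and polarisation, there is a unit vector $\mathbf e$ such that $g_\theta=\mathbf e^T\nabla^2l_\theta\,\mathbf e$ is not an affine function of the score at $\theta_0$. The $d+2$ functions $1,\nabla l_{\theta_0},g_{\theta_0}$ are then linearly independent in $L^2(P_{\theta_0})$. Their matrix of inner products with suitable $d+2$ bounded functions is invertible, and it remains so near $\theta_0$. After intersecting $T$ with a small closed ball around $\theta_0$, we therefore have uniformly bounded functions $\chi_\theta$, $\theta\in T$, with
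$$P_\theta\chi_\theta=0,\qquad P_\theta(\chi_\theta\nabla l_\theta)=0,\qquad P_\theta(\chi_\theta g_\theta)=1.\tag{21}$$

Put $Z=\sqrt n(\mathbb P_n-P_{\hat\theta})g_{\hat\theta}$. We first show that $Z$ can be large, with either sign, when the exact value of $\hat\theta$ is given.

**Lemma 4.** *There are constants $L_0\ge1$ and $C$ such that, for large $n$ and $L_0\le\omega\le n^{1/6}$, the events $F_\pm=\{\xi\le L_0\omega,\ \pm Z\ge\omega\}$ satisfy*
$$M[F_\pm,\ \hat\theta\in T']\ge e^{-C\omega^2}\mathrm{Leb}(T')\qquad\text{for all Borel sets }T'\subset T.$$

*Proof.* Fix $\theta\in T$ and a sign, and let $d\tilde P=(1\pm3\omega n^{-1/2}\chi_\theta)dP_\theta$. For large $n$, this is a probability measure between $P_\theta/2$ and $2P_\theta$. Split the sample into two halves, and let $\nu_i=n^{-1/2}\sum(\delta_{x_j}-P_\theta)$, the sum being over half $i$. Call half $i$ *typical* if
$$\sup_{t\in U}\max_{j=1,2}|\nu_i\nabla^jl_t|\le L_0\omega/4,\qquad\pm\nu_ig_\theta\ge\omega,$$
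and its log-likelihood ratio of $\tilde P$ against $P_\theta$ is at most $L_0\omega^2$.

Under $\tilde P$, the supremum has expectation at most $C\omega$. Indeed, the change of mean contributes $O(\omega)$, and the centred part contributes $O(1)$ by the integral bound used in Lemma 1. By (21), $\pm\nu_ig_\theta$ has mean $(3/2+o(1))\omega$, and its variance is bounded. The log-likelihood ratio is at most $\pm3\omega\,\nu_i\chi_\theta$, whose $L^1$ norm is $O(\omega^2)$. Each half is therefore typical with probability at least $1-C/L_0$.

Let $\Lambda_i=\nu_i\nabla l_\theta$. By (21), it is centred under $\tilde P$, and the eigenvalues of its covariance are bounded above and away from zero. We claim that its distribution is within $o(1)$, in total variation, of the centred normal distribution with the same covariance, uniformly in $\theta\in T$ and $\omega$. It suffices to argue along sequences for which the covariance converges. Weak convergence then follows from Lyapunov's theorem.

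To strengthen it, note that the sum of a block of $m_0$ scores has a distribution containing, with fixed positive weight, the uniform distribution on a fixed ball. With probability $1-o(1)$, at least $\lfloor cn\rfloor$ blocks come from this component. The centred sum of $\lfloor cn\rfloor$ such uniform vectors, divided by $\sqrt n$, converges in total variation to a nondegenerate normal distribution, by the local limit theorem for bounded densities. Up to $o(1)$ in total variation, the distribution of $\Lambda_i$ is thus a convolution with a fixed normal distribution. The densities of such convolutions are bounded and equicontinuous, so weak convergence implies their pointwise convergence. The claim follows from Scheffé's lemma.

Let $\varphi_i$ be the approximating normal density. The distribution of $\Lambda_i$, restricted to the typical event, dominates a density $q_i$ with $0\le q_i\le\varphi_i$ and $\|\varphi_i-q_i\|_1\le C/L_0+o(1)$. Hence
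$$q_1*q_2\ge\varphi_1*\varphi_2-C/L_0-o(1)\ge c$$
on the unit ball, once $L_0$ is fixed large enough. Let $\mathcal D$ be the event that both halves are typical and $|\Lambda_1+\Lambda_2|\le\epsilon$. Changing the measure back to $P_\theta$, we obtain
$$P_\theta^n[\mathcal D]\ge c\epsilon^de^{-2L_0\omega^2}\qquad\text{for all }\epsilon\in(0,1].$$

On $\mathcal D$ we have $\xi_\theta\le L_0\omega/2$. For $t\in\Theta$ and $v=\sqrt n(t-\theta)$,
$$n\mathbb P_n(l_t-l_\theta)\le-c|v|^2+\epsilon|v|+\xi_\theta|v|^2/(2\sqrt n),$$
so that $\sqrt n|\hat\theta-\theta|\le C\epsilon$. By (9) and Cauchy's inequalities, $\xi$ and $Z$ differ by $O(\epsilon)$ from $\xi_\theta$ and $(\nu_1+\nu_2)g_\theta$ respectively. Thus $\mathcal D\subset F_\pm$ for small $\epsilon$. Moreover $dP_\theta^n/dM\le Cn^{d/2}$ on $\mathcal D$, by (10). It follows that
$$M\big[F_\pm,\ |\hat\theta-\theta|\le C\epsilon/\sqrt n\big]\ge cn^{-d/2}\epsilon^de^{-2L_0\omega^2}.$$
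Integrate over $\theta$ in a compact set $T'\subset T$. By Fubini's theorem,
$$M\big[F_\pm,\ \mathrm{dist}(\hat\theta,T')\le C\epsilon/\sqrt n\big]\ge ce^{-2L_0\omega^2}\mathrm{Leb}(T').$$
Let $\epsilon\to0$, and extend to Borel sets by inner regularity. □

We now set
$$\omega^3=L(1+\delta\sqrt n),\qquad\eta=\omega^3/\sqrt n=L(\delta+n^{-1/2}),$$
$$u_0=\sqrt n\theta_0,\qquad\zeta=u_0+i\omega\mathbf e,\qquad\Gamma=\exp\{\omega^2\mathbf e^TI(\theta_0)\mathbf e/2\}\ge1.$$
The constant $L\ge L_0^3$ will be chosen large. After that, $\delta_0$ and $1/n_0$ are chosen small, which makes $\eta$ and $\omega^2/n^{1/3}=\eta^{2/3}$ as small as we wish. Until the last line of the proof, the constants $c$ and $C$ do not depend on $L$.

**1. A set of favourable values of $S$.** Let $\sigma$ be the $M$-distribution of $S$. Let $\sigma_0$ be $n^{-d/2}$ times Lebesgue measure on $\sqrt nT\cap\{|s-u_0|\le1\}$. Its total mass is at least $cn^{-d/2}$, because $\theta_0$ is a density point. Lemma 4, applied with $L_0$ in place of $\omega$, shows that $\varrho=d\sigma_0/d\sigma$ exists and is bounded by $C$. Applied with $\omega$, it gives $M[F_\pm\mid S]\ge e^{-C\omega^2}\varrho(S)$.

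By Lemma 3, $\sigma_0(\varrho<c')\le Cc'n^{-d/2}$. For a small constant $c'$, the set $\mathcal S=\{s:|s-u_0|\le1,\ \varrho(s)\ge c'\}$ therefore satisfies
$$M[S\in\mathcal S]\ge cn^{-d/2},\qquad M[F_\pm\mid S]\ge\alpha:=e^{-C_2\omega^2}\quad\text{on }\{S\in\mathcal S\},\tag{22}$$
for some constant $C_2\ge1$.

**2. Choice of the statistic.** Suppose that $x\in F_\pm$ and $S\in\mathcal S$. Along the segment from $S$ to $\zeta$, the third derivatives of $Q_x$ are $O(\xi/n)$ by Cauchy's inequalities. Since $\zeta-S=i\omega\mathbf e+O(1)$ and $|Z|\le\xi\le L_0\omega$, Lemma 2 gives
$$Q_x(\zeta)=-\frac{\omega^2Z}{2\sqrt n}+O(\eta/\omega)=O(\eta).$$
For $L$ large and $\eta$ small, the real part of $e^{Q_x(\zeta)}$ is thus at most $1-\eta/4$ on $F_+$ and at least $1+\eta/4$ on $F_-$. The remaining factor $\kappa(S)e^{-K_S(\zeta)}$ in (10) depends only on $S$, and its modulus is at least $cn^{d/2}\Gamma$. Hence
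$$D(S)=E_M[r_\zeta\mid S,F_+]-E_M[r_\zeta\mid S,F_-]$$
satisfies $|D(S)|\ge c\eta n^{d/2}\Gamma$ on $\mathcal S$. By (22), either the real or the imaginary part $D_0$ of $D$ satisfies $E_M[|D_0(S)|\mathbb I_{S\in\mathcal S}]\ge c\eta\Gamma$. Let $\tilde H$ be the corresponding part of $r_\zeta$.

When $S\in\mathcal S$ and $D_0(S)\ge0$, define
$$\phi_1=\frac{\alpha\mathbb I_{F_+}}{M[F_+\mid S]},\qquad\phi_2=\frac{\alpha\mathbb I_{F_-}}{M[F_-\mid S]}.$$
Exchange these definitions when $S\in\mathcal S$ and $D_0(S)<0$, and put $\phi_1=\phi_2=\alpha$ when $S\notin\mathcal S$. Both functions take values in $[0,1]$ and have conditional mean $\alpha$ given $S$. Moreover $E_M[(\phi_1-\phi_2)\tilde H]\ge c\alpha\eta\Gamma$. Therefore $E_M[(\phi_1-\alpha)\tilde H]$ or $E_M[(\phi_2-\alpha)(-\tilde H)]$ is at least half this bound. Take $H=\tilde H$ in the first case and $H=-\tilde H$ in the second.

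By the Neyman–Pearson argument, applied conditionally on $S$, the test $\mathbb I_{p\le\alpha}$ maximises $E_M[\phi H]$ among tests $\phi$ with conditional mean $\alpha$. Thus
$$E_M\big[(\mathbb I_{p\le\alpha}-\alpha)H\big]\ge c\alpha\eta\Gamma.\tag{23}$$

**3. The effect of a correction.** Let $|p^*-p|\le\delta p$, any further randomisation being included in $M$. Define
$$\Phi(w)=E_M\big[(\mathbb I_{p^*\le\alpha}-\alpha)\,r_{u_0+w\mathbf e}\big].$$
For $|w|<3\omega$, the integrand is dominated by $r_{u_0}\exp\{3\omega n^{-1/2}\sum B(x_i)\}$, which is integrable by **H4**. So $\Phi$ is holomorphic on this disc. For real $w$ in the disc, $|\Phi(w)|\le\mathcal E_n(p^*)$.

For small $t\in\mathbb C^d$, the variable $Y=2\,\mathrm{Re}(l_{\theta_0+t}-l_{\theta_0})$ satisfies $|Y|\le2B|t|$ and $|P_{\theta_0}Y|\le C|t|^2$. Hence $P_{\theta_0}e^Y\le1+C|t|^2$, and
$$E_{\theta_0}|r_u/r_{u_0}|^2\le e^{C\omega^2},\qquad|u-u_0|\le2\omega.\tag{24}$$
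Let $\Omega=\{\xi+|S-u_0|\le n^{1/6}\}$. For the same $u$, Lemma 1, (24) and the Cauchy–Schwarz inequality give
$$E_M\big[|r_u|\mathbb I_{\Omega^c}\big]\le Ce^{C\omega^2-cn^{1/3}}=o(\alpha n^{-1/2}).\tag{25}$$

On $\Omega$, (11) and the Lipschitz property of $I$ give $|r_\zeta|\le Cn^{d/2}\Gamma e^{-c|S-u_0|^2}$. The indicators $\mathbb I_{p^*\le\alpha}$ and $\mathbb I_{p\le\alpha}$ can differ only if $\alpha/(1+\delta)\le p\le\alpha/(1-\delta)$. Given $S$, this event has $M$-probability at most $3\delta\alpha$. By (12), (23) and (25),
$$|\Phi(i\omega)|\ge c\alpha\eta\Gamma-C\delta\alpha\Gamma-o(\alpha n^{-1/2}).$$
Since $\delta\le\eta/L$, we can fix $L$ so large that
$$|\Phi(i\omega)|\ge c\alpha\eta.\tag{26}$$

**4. Return to real parameters.** For $|u-u_0|\le2\omega$, put $\gamma_u=\kappa(S)G_S(u)\mathbb I_{|S-u_0|\le n^{1/6}}$. Then $|\gamma_u|\le n^{d/2}e^{C\omega^2-c|S-u_0|^2}$, so $E_M|\gamma_u|\le e^{C\omega^2}$ by (12). On $\Omega$, (11) gives
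$$|r_u-\gamma_u|\le Cn^{-1/2}(\omega+\xi+|S-u_0|)^3|r_u|.$$
By Lemma 1, (24) and the Cauchy–Schwarz inequality, the integral of this bound over $\Omega$ is at most $n^{-1/2}e^{C\omega^2}$. On $\Omega^c$, we use (25) for $r_u$. The integral of $|\gamma_u|$ there is at most $Cn^{d/2}e^{C\omega^2-cn^{1/3}}$, by the tail bound for $\xi$ under $M$. Altogether, $E_M|r_u-\gamma_u|\le n^{-1/2}e^{C\omega^2}$.

The function $\gamma_u$ depends only on $S$, and $|M[p^*\le\alpha\mid S]-\alpha|\le3\delta$. Therefore
$$|\Phi(w)|\le(3\delta+n^{-1/2})e^{C\omega^2}\le\eta e^{C\omega^2},\qquad|w|\le2\omega.\tag{27}$$

We finally apply the two-constants theorem (Ransford, 1995, Section 4.3). If a function holomorphic near the closed upper half-disc of radius $2\omega$ is bounded in modulus by $m_1$ on the diameter and by $m_2$ on the arc, then its modulus at $i\omega$ is at most $m_1^\vartheta m_2^{1-\vartheta}$. Here $\vartheta\in(0,1)$ is the harmonic measure of the diameter seen from $i\omega$, which does not depend on $\omega$. By (26) and (27),
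$$c\,e^{-C_2\omega^2}\eta\le\mathcal E_n(p^*)^\vartheta\big(\eta e^{C\omega^2}\big)^{1-\vartheta},$$
so that $\mathcal E_n(p^*)\ge\eta e^{-C\omega^2}$. Since $\eta\ge n^{-1/2}$ and $\omega^2\le L^{2/3}\{1+(n\delta^2)^{1/3}\}$, Theorem 3 follows. □
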